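# Efficient Inference for Queries with Exponentially Many Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dworkin, Kearns and Xia reduced approximate inference for DNF queries to marginal inference, at a cost that grows with the number of terms. We extend their reduction to decomposable circuits of maxima and weighted sums, which can encode exponentially many overlapping threshold terms with weights written in binary. The cost is polynomial in the size of the circuit and in the dimension of the dependence between each gate and the rest of the model. For a DNF this dimension is one, so their theorem is a special case. The result applies to black-box models with small separators, to low-rank models with negative parameters, and to two classes of dense networks. In particular, it extends the recent approximation schemes for counting DNNF models and context-free words to distributions with no small hidden-state representation.

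## 1 Introduction

Three lines of research give multiplicative approximations to the probability of a complicated event. The first begins with the union estimator of Karp, Luby and Madras (1989). Dworkin, Kearns and Xia (2014), whom we abbreviate DKX, carried it to every distribution with tractable marginal inference. It needs an explicit list of terms. The second handles unions of exponentially many terms, described by automata or circuits, under product distributions or hidden Markov models. The third handles a linear threshold with large weights, again under models with an explicit small state. We give one algorithm that accommodates an inference oracle, exponentially many terms and large weights together.

Our queries ask whether a circuit outputs at least $q$. A gate either takes a maximum of alternatives or combines values computed from disjoint sets of variables. For example, consider an insurer active in many regions. Each region is a large network in which only approximate inference is possible, and the regions interact through a few climate variables. The loss in a region is the cost of the worst scenario that occurs there, where a scenario is a conjunction. The event that the total loss exceeds the reserves has a circuit of linear size. Its DNF can need exponentially many terms, one for each choice of scenarios.

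Our main result, Theorem 1, approximates the probability of such a query given four subroutines. The central one summarizes an assignment to the variables of a gate by a short vector, from which its interaction with the other variables can be read off linearly, up to a distortion factor. The vector may have negative entries. The distortion may be polynomially large, since it does not accumulate from gate to gate. Table 1 lists the consequences.

| Distribution | DKX | This paper |
|---|---|---|
| Approximate marginal inference | DNFs | circuits with small separators, including all DNFs (Theorem 2) |
| Tree | threshold DNFs, pseudo-polynomial time | polynomial time (Corollary 1) |
| Polytree | threshold DNFs left open | polynomial time (Corollary 1) |
| Low rank, with exact inference | DNFs | circuits, given inference with soft evidence (Theorem 3) |
| Two-layer sigmoid, many inputs | additive error; threshold DNFs left open | circuits, multiplicative error (Theorem 4) |

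*Table 1: Queries that can be approximated efficiently.*

The gain is in generality. Our running time is a large polynomial, and on a plain DNF the algorithm of DKX is faster.

### 1.1 Related Work

Arenas et al. (2021) gave an approximation scheme for counting the words accepted by a nondeterministic automaton. Meel and de Colnet (2026) did so for context-free grammars and for circuits in decomposable negation normal form (DNNF). Vatsa and Eiers (2026) found a simpler, unbiased estimator that needs no accurate intermediate estimates, and Sun and Meel (2026) treat automata under hidden Markov models. These results concern Boolean queries and nonnegative models. From Meel and de Colnet we take canonical derivations and the idea of bounding variance by exchanging shared subderivations. Our Lemma 3 extends their exchange argument to ordered values and correlated variables. Our second-moment bound has the same form as that of Vatsa and Eiers.

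Gopalan, Klivans and Meka (2010) approximate the probability of one threshold with binary weights under a small-space source. For explicit models of bounded treewidth, Corollary 1 can also be obtained by combining their method with DKX. That route does not give Theorems 1–3.

Sampling by sensitivity is due to Langberg and Schulman (2010). The scores in our algorithm are online $\ell_1$ sensitivities, and bounds like Lemma 1 are known (Braverman et al., 2020). Bhattacharyya et al. (2026) compress partial assignments by $\ell_1$ row sampling, along a fixed tree of variables, to estimate total variation distance. Our circuits need not follow a common tree. The new step here is to compute online sensitivities in order of gate value and to show that they control the variance of the whole circuit.

Finally, Broadrick et al. (2025) showed that exact inference with soft evidence is stronger than marginal inference unless $\mathrm{FP}=\#\mathrm{P}$. The same distinction appears in Section 5.

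## 2 Preliminaries

Let $X$ be a set of $n$ binary variables with distribution $P$.

A *circuit* is a directed acyclic graph with $m$ gates. Each gate $g$ has a nonempty *scope* $S_g\subseteq X$ and computes a function $f_g:\{0,1\}^{S_g}\to\mathbb Z\cup\{-\infty\}$. There are three kinds of gates.

- A *leaf* computes a given function.
- A *max gate* returns the maximum of its children, all of which have scope $S_g$.
- A *join gate* has two children whose scopes partition $S_g$. It applies to their values a function that is nondecreasing in each argument and equals $-\infty$ if either argument does.

The output gate $o$ has scope $X$. A *circuit query* is the event $F=\{v:f_o(v)\ge q\}$ for an integer $q$. Integers are written in binary. In our applications every join is a minimum, or a sum plus a constant.

A *conjunction leaf* has a fixed integer value when a given conjunction on its scope holds, and value $-\infty$ otherwise. A DNF is a maximum of conjunction leaves of scope $X$. A *threshold DNF* is a disjunction of terms, each stating that a weighted sum of literals is at least some $q_i$. It is a maximum of sums of one-variable leaves, with $q_i$ subtracted at one leaf and $q=0$. Every DNNF becomes a circuit query after smoothing, which takes polynomial time (Darwiche, 2001).

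A *context* of $g$ is an assignment $y$ to $X\setminus S_g$. For an integer $t$, put
$$P_g(t,y)=\sum_{a:\,f_g(a)\ge t}P(a,y).$$
An assignment $a$ to $S_g$ is *live* if $f_g(a)>-\infty$ and $P(a)>0$. In that case we call $(g,a)$ a *node* and define its *sensitivity*
$$s(g,a)=\max_{y:\,P(a,y)>0}\frac{P(a,y)}{P_g(f_g(a),y)}\in(0,1].$$
Thus, in every context $y$,
$$P(a,y)\le s(g,a)\sum_{a':\,f_g(a')\ge f_g(a)}P(a',y).\tag{1}$$

We take $\alpha,\epsilon,\delta\in(0,1/2]$ and assume that coins of any rational bias are available. An *approximation scheme* returns a value in $(1\pm\alpha)P(F)$ with probability at least $1-\delta$. Its time is polynomial in the input length, $1/\alpha$, $\log(1/\delta)$, and any further parameters we name.

## 3 General Algorithm

In this section $P$ may be any nonnegative function, normalized or not. Fix positive integers $r$, the *dimension*, and $K$, the *distortion*.

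**Definition 1 (Subroutines).** The following run in time polynomial in the input length, $r$, $K$ and $1/\epsilon$. Their finite outputs are rational, and only GenAssign is randomized.

- **Evaluate** returns $f_g(a)$.
- **GenAssign**, for a leaf $g$, draws $a$ from a distribution $\pi_g$ and reports $\pi_g(a)$. Every live $a$ must satisfy $\pi_g(a)\ge s(g,a)/K$.
- **Embed**, for a gate $g$ that is not a leaf, returns a vector $\phi_g(a)\in\mathbb Q^r$. For every context $y$ there must exist $\ell_y\in\mathbb R^r$ with
$$P(a,y)\le|\langle\ell_y,\phi_g(a)\rangle|\le K\,P(a,y)\quad\text{for all }a.$$
- **PointProb** returns $\hat P(v)\in(1\pm\epsilon)P(v)$ for a full assignment $v$.

The vectors $\ell_y$ are never computed. At a one-variable leaf, a fair coin implements GenAssign whenever $K\ge2$.

The algorithm keeps a short weighted list of assignments at each gate. It forms candidates from the lists of the children, sorts them by value, and discards most of them at random. A candidate is likely to survive if, in some direction, it carries a large share of the weight of the candidates up to it in this order. Formally, the *scores* of a sequence $u_1,\dots,u_M\in\mathbb Q^r$ are given by $\sigma_j=0$ if $u_j=0$, and otherwise by the linear program
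$$\frac1{\sigma_j}=\min\Big\{\sum_{i\le j}|\langle\ell,u_i\rangle|\ :\ \langle\ell,u_j\rangle=1\Big\}.$$

**Algorithm 1 (one run).** Set $N=\lceil32m/\alpha^2\rceil$. Visit the gates in a fixed order, children first, with fresh coins at each gate. Store only nonzero weights.

1. At a leaf $g$, call GenAssign $NK$ times. If $a$ is drawn $k$ times, set $c_g(a)=k/(NK\pi_g(a))$.
2. At any other gate $g$:
   - If $g$ is a max gate, set $b_g(a)=c_h(a)$, where $h$ is the first child with $f_h(a)=f_g(a)$.
   - If $g$ joins $h$ and $h'$, set $b_g(a)=c_h(a|_{S_h})\,c_{h'}(a|_{S_{h'}})$.
   - List the assignments with $b_g>0$ as $a_1,\dots,a_M$, in nonincreasing order of $f_g$ with a fixed rule for ties. Compute the scores $\sigma_j$ of the vectors $u_j=b_g(a_j)\phi_g(a_j)$.
   - Let $p_j=\min\{1,(\lfloor MNK\sigma_j\rfloor+1)/M\}$. Independently for each $j$, set $c_g(a_j)=b_g(a_j)/p_j$ with probability $p_j$, and $c_g(a_j)=0$ otherwise.
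3. Return $\sum_{v\in F}c_o(v)\hat P(v)$.

The analysis rests on three lemmas, proved in the appendix. The first keeps the lists short.

**Lemma 1.** *If the numerators and denominators in $u_1,\dots,u_M$ are at most $2^\beta$ in absolute value, then $\sum_j\sigma_j\le r+r^2\ln M+2r^3\beta$.*

The other two concern correlations between weights. The *children* of a node $e=(g,a)$ are the one or two pairs whose weights define $b_g(a)$. They are again nodes. A node at a leaf has no children, and we set $b_g(a)=1$ there. The *derivation* $D(e)$ consists of $e$ and its descendants. It is a tree with at most $m$ nodes and does not depend on the coins. Two of its nodes have disjoint scopes unless one is an ancestor of the other.

A *family* is a set of nodes, possibly empty, with pairwise disjoint scopes. For a family $U$, let $D(U)=\bigcup_{e\in U}D(e)$ and $c(U)=\prod_{(g,a)\in U}c_g(a)$. The *noise* of a node is
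$$\nu(g,a)=\mathrm E\big[(c_g(a)-b_g(a))^2\big].$$

**Lemma 2.** *For all families $U,U'$, we have $\mathrm E[c(U)]=1$ and*
$$\mathrm E[c(U)c(U')]\le\sum_{\text{families }A\subseteq D(U)\cap D(U')}\ \prod_{e\in A}\nu(e).$$

**Lemma 3.** *For every family $A$, gate $g$, context $y$ and integer $t$,*
$$\sum_{\substack{a\text{ live},\ f_g(a)\ge t\\ A\subseteq D(g,a)}}P(a,y)\le P_g(t,y)\prod_{e\in A}s(e).$$

**Theorem 1.** *Let $F$ be a circuit query, and suppose the subroutines of Definition 1 are available. In time polynomial in the input length, $r$, $K$, $1/\alpha$, $1/\epsilon$ and $\log(1/\delta)$, one can compute $\hat P(F)$ such that, with probability at least $1-\delta$,*
$$(1-\alpha)(1-\epsilon)P(F)\le\hat P(F)\le(1+\alpha)(1+\epsilon)P(F).$$

*Proof.* The choice of $N$ gives $(1+2/N)^m\le e^{\alpha^2/16}\le1+\alpha^2/8\le2$. We first show, by induction over the gates, that every node satisfies
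$$\nu(e)\,s(e)\le2/N.\tag{2}$$

At a leaf, the variance of a binomial gives $\nu(g,a)\le1/(NK\pi_g(a))\le1/(Ns(g,a))$.

Now let $e=(g,a)$ be a node at another gate. Let $t=f_g(a)$, and let $y$ attain the maximum defining $s(e)$. For live $a'$, the product $b_g(a)b_g(a')$ equals $c(U)c(U')$, where $U$ and $U'$ are the children of $(g,a)$ and $(g,a')$. Apply Lemma 2, interchange the sums over $a'$ and $A$, and apply Lemma 3. Since (2) holds on $D(U)$, we get
$$\sum_{a':\,f_g(a')\ge t}\mathrm E[b_g(a)b_g(a')]\,P(a',y)\le P_g(t,y)\sum_{A\subseteq D(U)}\ \prod_{e'\in A}\nu(e')s(e')\le\Big(1+\frac2N\Big)^mP_g(t,y).\tag{3}$$
Assignments $a'$ that are not live contribute nothing to the left side.

Condition on all earlier gates. If $b_g(a)=0$, then $c_g(a)=0$. Otherwise $a=a_j$ for some $j$, and every earlier candidate has value at least $t$. Testing the score in the direction $\ell_y$ gives
$$\sigma_j\ge\frac{b_g(a)P(a,y)}{K\sum_{a':\,f_g(a')\ge t}b_g(a')P(a',y)}.$$
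Either $p_j=1$ or $p_j\ge NK\sigma_j$. So the conditional variance of $c_g(a)$ satisfies
$$b_g(a)^2\Big(\frac1{p_j}-1\Big)\le\frac{1}{N\,P(a,y)}\sum_{a':\,f_g(a')\ge t}b_g(a)b_g(a')P(a',y).$$
Taking expectations and using (3),
$$\nu(e)\le\frac{2P_g(t,y)}{N\,P(a,y)}=\frac{2}{Ns(e)}.$$
This proves (2).

Let $Y=\sum_{v\in F}c_o(v)P(v)$. Lemma 2 gives $\mathrm E[Y]=P(F)$. Now that (2) holds everywhere, the calculation in (3) applies to the families $\{(o,v)\}$ and $\{(o,v')\}$, with $t=q$ and the empty context. For each live $v\in F$ it yields
$$\sum_{v'\in F}\mathrm E[c_o(v)c_o(v')]\,P(v')\le(1+\alpha^2/8)P(F).$$
Multiplying by $P(v)$ and summing shows that $\mathrm{Var}[Y]\le\alpha^2P(F)^2/8$. By Chebyshev's inequality, $Y\in(1\pm\alpha)P(F)$ with probability at least $7/8$. The value returned always lies in $(1\pm\epsilon)Y$.

It remains to bound the time. Let $B$ bound the bit length of the numbers returned by the subroutines. Candidates are distinct, so $M\le2^n$. Each weight is a product of at most $m$ factors, each a leaf weight or some $1/p_j$. Hence Lemma 1 always applies with $\beta=m(n+B+\lceil\log_2NK\rceil)+B$. Since $p_j\le NK\sigma_j+1/M$, every list has expected length at most
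$$R=NK(r+r^2n+2r^3\beta)+1.$$

Stop a run and return $0$ if any list exceeds $8mR$ entries. By Markov's inequality and a union bound, this has probability at most $1/8$. Each gate now has at most $(8mR)^2$ candidates, so a run takes polynomial time and succeeds with probability at least $3/4$. The median of $O(\log(1/\delta))$ independent runs is the required estimate. □

Theorem 1 of DKX is the case of a single max gate over leaves of scope $X$, one for each term $T$. There $s(g,v)=P(v)/P(T)$, and their sampler has $\pi_g(v)=\hat P(v)/\hat P(T)$. We can take $\phi_o(v)=\hat P(v)$, $r=1$ and $K=3$. Algorithm 1 then uses $\hat P(v)$ and $\pi_g(v)$ only through their ratio $\hat P(T)$, so their three subroutines suffice.

## 4 Models with Small Separators

We first assume the same oracle as DKX. Given a conjunction $C$ and an accuracy $\eta$, it returns $\tilde P(C)\in(1\pm\eta)P(C)$ in time polynomial in the input length and $1/\eta$. A randomized oracle is also acceptable. We amplify it until it is correct on all $3^n$ conjunctions with high probability, and then fix its coins.

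A set $Z\subseteq X$ *separates* a gate $g$ if $S_g\setminus Z$ and $X\setminus(S_g\cup Z)$ are independent given $Z$. In that case
$$P(a,y)=\sum_zP(a\wedge z)\,P(y\mid z),\tag{4}$$
where $z$ ranges over the assignments to $Z$ of positive probability. Suppose $2^{|Z|}\le r$. Evaluate is a pass through the circuit and PointProb is one oracle call, so two subroutines remain.

**Embed Subroutine.** Return $(\tilde P(a\wedge z))_z$, computed with $\eta=1/2$ and padded with zeros. By (4), the vector $\ell_y=(2P(y\mid z))_z$ gives distortion $3$.

**GenAssign Subroutine.** Let $g$ be a leaf with conjunction $T$. The oracle identifies those $z$ with $P(T\wedge z)>0$. If there are none, nothing is live and any sampler will do. Otherwise choose one uniformly and set $C=T\wedge z$. Take the unassigned variables $x\in S_g$ in a fixed order. Give $x$ the value $i$ with probability proportional to $\tilde P(C\wedge(x=i))$, using $\eta=1/(4n)$, and add that literal to $C$. Replaying these steps for every $z$ computes $\pi_g(a)$ exactly.

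Each step has probability at least $(1-\eta)/(1+\eta)\ge1-1/(2n)$ times the true conditional probability. For live $a$, therefore,
$$\pi_g(a)\ge\frac1{2r}\max_{z:\,P(T\wedge z)>0}\frac{P(a\wedge z)}{P(T\wedge z)}\ge\frac{s(g,a)}{2r}.$$
The last inequality holds because, by (4), $P(a,y)$ and $P(T\wedge y)$ are the same nonnegative combination of the numbers $P(a\wedge z)$ and $P(T\wedge z)$ respectively.

Theorem 1 with $K=3r$ now gives the following.

**Theorem 2.** *Suppose $P$ admits efficient approximate marginal inference. Let $F$ be a circuit query with conjunction leaves and one-variable leaves. Suppose each gate, apart from the one-variable leaves, is supplied with a separator of at most $\log_2r$ variables. Then $P(F)$ has an approximation scheme that is polynomial in $r$.*

In a DNF every scope is $X$, which the empty set separates. So the DNF reduction of DKX is the case $r=1$. In the insurance example, the climate variables separate every gate, and nothing is assumed about the structure within a region.

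The appendix shows how to arrange a threshold DNF along a tree decomposition so that the bags are separators. This removes the pseudo-polynomial dependence from Theorem 3 of DKX and answers their question about polytrees.

**Corollary 1.** *For a graphical model given with a tree decomposition whose bags have at most $\log_2r$ variables, threshold DNFs with binary weights have an approximation scheme polynomial in $r$. In particular, they have an approximation scheme on polytrees of any in-degree given by conditional probability tables.*

## 5 Low-Rank Models

Equation (4) is a nonnegative factorization, but Theorem 1 does not need nonnegativity. Define the *rank of $P$ at $S$* as the real rank of the matrix $(P(a,y))$, with rows indexed by assignments to $S$ and columns by assignments to $X\setminus S$.

We use an oracle for *exact inference with soft evidence*. Given nonnegative integers $\lambda_x(0),\lambda_x(1)$ for each variable $x$, it returns $\sum_vP(v)\prod_x\lambda_x(v_x)$ in polynomial time. This provides PointProb. We assume one-variable leaves, so only Embed is needed. Suppose $P$ has rank at most $r$ at every scope. No factorization has to be supplied.

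**Embed Subroutine.** Let $H=\lceil2mrn/\delta\rceil$. For each gate $g$, draw in advance $r$ independent vectors $\lambda^1,\dots,\lambda^r$ of soft evidence on $X\setminus S_g$, with entries uniform in $\{1,\dots,H\}$. Return
$$\phi_g(a)_j=\sum_yP(a,y)\prod_{x\notin S_g}\lambda^j_x(y_x),\qquad j=1,\dots,r.$$
Each coordinate takes one oracle call.

The functions $\phi_g(\cdot)_j$ lie in the column space of the matrix. Suppose the span of the first $j-1$ of them misses some column. Choose a linear functional that vanishes on this span but not on that column. Its value on $\phi_g(\cdot)_j$ is a polynomial of degree at most $n$ in $\lambda^j$. The polynomial is nonzero, since distinct contexts give distinct monomials. By the Schwartz–Zippel lemma, the span grows with probability at least $1-n/H$.

Hence, with probability at least $1-\delta/2$, at every gate each column $P(\cdot,y)$ is a linear combination of the $r$ functions. Its coefficients form a vector $\ell_y$ of distortion one. We apply Theorem 1 with $K=2$.

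**Theorem 3.** *Suppose $P$ admits exact inference with soft evidence. Let $F$ be a circuit query with one-variable leaves, and let $r$ be a given bound on the rank of $P$ at every scope. Then $P(F)$ has an approximation scheme that is polynomial in $r$.*

To our knowledge, the next two cases are new even for Boolean queries.

*Signed mixtures.* Let $P$ be a given sum of $r$ products of rational one-variable functions, with coefficients of either sign. Soft evidence can be handled product by product, and the rank is at most $r$ at every set. So every DNNF has an approximation scheme under $P$. Approximating the $r$ components separately would not give this, because they can nearly cancel on $F$.

*Matrix products.* Let $P(v)\propto A_1(v_1)\cdots A_n(v_n)$, for rational matrices of dimensions at most $\chi$ whose product is a nonnegative scalar. This includes squared matrix product states. Soft evidence is handled by matrix multiplication, and the rank at any interval is at most $\chi^2$. Consider a grammar in Chomsky normal form with integer rule weights. The usual parsing recurrence for the heaviest parse is a circuit whose scopes are intervals. So the probability that a random word has a parse of weight at least $q$ has an approximation scheme, however ambiguous the grammar is.

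Rank can be exponentially smaller than the number of states of any separator. Split $X$ into halves and take $P(a,y)\propto(1-\langle a,y\rangle)^2$, a signed mixture of $O(n^2)$ products. Covering the pairs with $\langle a,y\rangle=0$ by rectangles that avoid $\langle a,y\rangle=1$ takes at least $1.5^{n/2}$ rectangles (Kaibel and Weltge, 2015). So in any model with the same support as $P$, a hidden variable separating the halves needs that many states.

Two lower bounds, proved in the appendix, explain our hypotheses. The first shows that the separators in Theorem 2 cannot be dropped, and that marginal inference cannot replace soft evidence in Theorem 3.

**Proposition 1.** *Let $3$ divide $n$, and let $F$ be the term $\sum_xv_x\ge2n/3$. Deciding whether $P(F)>0$ with success probability $3/4$, using only exact probabilities of conjunctions, takes $\Omega(1.5^n/n^2)$ oracle calls. This holds even if $P$ has rank at most $n+2$ at every set.*

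**Proposition 2.** *In Theorems 2 and 3, the dependence on $r$ cannot be made polylogarithmic unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It cannot be made $r^{1-\gamma}$, for any fixed $\gamma>0$, unless the randomized strong exponential time hypothesis fails.*

## 6 Dense Networks

Allowing large distortion lets us treat some models without small separators or a bound on the rank. In this section leaves have one variable and $r=1$.

### 6.1 Two-Layer Networks

Following Kearns and Saul (1998), let $\xi_1,\dots,\xi_L$ be independent input bits. Given the inputs, the $n$ outputs are independent, and output $j$ equals $1$ with probability $\operatorname{sig}(\sum_i\theta_{ij}\xi_i)$. Here $\operatorname{sig}(t)=1/(1+e^{-t})$ and $|\theta_{ij}|\le\tau/L$. Let $P$ be the distribution of the outputs, and put $\rho=\tau^2n^2/L$.

Fix $v$ and let $\Lambda=\ln P(v\mid\xi)$. Since $\ln\operatorname{sig}$ is $1$-Lipschitz, one input changes $\Lambda$ by at most $n\tau/L$. For a function of independent variables with differences bounded by $d_i$, we have $\mathrm E[e^{t(\Lambda-\mathrm E\Lambda)}]\le\exp(t^2\sum_id_i^2/8)$ (McDiarmid, 1989). Together with Jensen's inequality, this gives
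$$e^{\mathrm E\Lambda}\le P(v)\le e^{\rho/8}e^{\mathrm E\Lambda},\qquad\mathrm E[P(v\mid\xi)^2]\le e^{\rho/2}P(v)^2.\tag{5}$$

**Embed Subroutine.** Let $P^\mu$ be the product distribution obtained by replacing each weighted input sum by its mean. Each sum has variance at most $\tau^2/(4L)$, and $(\ln\operatorname{sig})''\in[-1/4,0]$. Taylor's theorem gives $-\rho/32\le\mathrm E\Lambda-\ln P^\mu(v)\le0$, so
$$e^{-\rho/32}\le P(v)/P^\mu(v)\le e^{\rho/8}.$$
Return a rational number in $[P^\mu(a),2P^\mu(a)]$. With $\ell_y=e^{\rho/8}P^\mu(y)$, the distortion is at most $2e^\rho$.

**PointProb Subroutine.** Draw in advance $O(n+\log(1/\delta))$ groups of $O(e^{\rho/2}/\epsilon^2)$ input vectors. Return the median of the group averages of $P(v\mid\xi)$, evaluated to relative precision $\epsilon/3$. By (5), Chebyshev's inequality and amplification by the median, this is accurate for all $2^n$ assignments with probability at least $1-\delta/2$.

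### 6.2 Long-Range Chains

Let $P$ be proportional to $W(v)=\prod_i\psi_i(v_i)\prod_{i<j}\psi_{ij}(v_i,v_j)$, with positive rational factors satisfying $\max\psi_{ij}/\min\psi_{ij}\le\exp(\gamma/(j-i)^2)$. The graph is complete, and the interactions may have either sign. We apply Theorem 1 to $W$, which can be evaluated exactly. A second application, with a query that is always true, gives the normalizing constant.

**Embed Subroutine.** Suppose $S_g$ is a prefix of the variables. Return the product of the factors inside $S_g$. At most $d$ pairs at distance $d$ cross the end of the prefix. The product of the crossing factors therefore varies by a ratio of at most $\exp(\gamma\sum_{d\le n}1/d)\le(en)^\gamma$. Let $\ell_y$ be the product of the factors outside $S_g$ times the maxima of the crossing factors. The distortion is then at most $(en)^\gamma$.

**Theorem 4.** *Let $F$ be a circuit query with one-variable leaves.*

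1. *On a two-layer sigmoid network, $P(F)$ has an approximation scheme polynomial in $\exp(\tau^2n^2/L)$.*
2. *On a long-range chain, if every gate that is not a leaf has a prefix as its scope, $P(F)$ has an approximation scheme polynomial in $(en)^\gamma$.*

*Both parts cover all threshold DNFs with binary weights.*

For constant $\tau$, the first part runs in polynomial time once $L=\Omega(n^2/\log n)$. This includes the regime $L=\Omega(n^2)$ in which DKX analyze their additive bound for monotone terms of linear length.

## 7 Future Work

The question of DKX about threshold DNFs on dense networks is answered here only for the two classes in Section 6. Networks with a narrower input layer seem to call for a notion of sensitivity that averages over contexts. We have made no attempt to optimize the running time. We also do not know whether Theorem 3 can be derandomized for a single threshold term.

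## References

M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 68(6), 2021.

A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020.

O. Broadrick, S. Agarwal, G. Van den Broeck, and M. Bläser. The limits of tractable marginalization. In *ICML*, 2025.

A. Darwiche. Decomposable negation normal form. *Journal of the ACM*, 48(4), 2001.

L. Dworkin, M. Kearns, and L. Xia. Efficient inference for complex queries on complex distributions. In *AISTATS*, 2014.

P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

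V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53(2), 2015.

R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3), 1989.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. In *SODA*, 2026. arXiv:2406.18224.

J. Sun and K. S. Meel. Provably tractable NFA-constrained language generation via HMMs. arXiv:2609.40185, 2026.

A. Vatsa and W. Eiers. A simple unbiased estimator for #CFG and #DNNF. arXiv:2612.23540, 2026.

## Technical Appendix

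**Proof of Lemma 1.** Divide the indices into maximal intervals on which $\operatorname{span}(u_1,\dots,u_j)$ is constant. Indices at which the span is zero contribute nothing, and there are at most $r$ other intervals.

Fix one, $[j_0,j_1]$, with span of dimension $d$. Project onto $d$ coordinates on which the span maps injectively. This preserves the scores up to index $j_1$. Define
$$V_j=\sum_{I\subseteq\{1,\dots,j\},\ |I|=d}|\det u_I|.$$
Take $j_0<j\le j_1$ with $u_j\ne0$, and let $\ell$ be optimal in the definition of $\sigma_j$. For each $d$-set $I\subseteq\{1,\dots,j-1\}$, Cramer's identity for $d+1$ vectors in dimension $d$ reads
$$\det(u_I)\,u_j=\sum_{i\in I}\pm\det(u_{I-i+j})\,u_i.$$
Apply $\ell$, take absolute values, and sum over $I$. For fixed $i$, the sets $I-i+j$ are distinct and contain $j$. Hence
$$V_{j-1}\le(V_j-V_{j-1})\sum_{i<j}|\langle\ell,u_i\rangle|=(V_j-V_{j-1})\Big(\frac1{\sigma_j}-1\Big).$$
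It follows that $\sigma_j\le1-V_{j-1}/V_j\le\ln(V_j/V_{j-1})$. This also holds when $u_j=0$.

A nonzero determinant here has absolute value at least $2^{-r^2\beta}$, so $V_{j_0}\ge2^{-r^2\beta}$. Also $V_{j_1}\le\binom Md\,d!\,2^{d\beta}\le(M2^\beta)^r$. Since $\sigma_{j_0}\le1$, the interval contributes at most $1+r\ln M+2r^2\beta$. □

**Proof of Lemma 2.** We use induction on the last gate $g$ that occurs in $U\cup U'$. Both claims are trivial when the families are empty. Each family has at most one node at $g$. Let $U_-$ and $U'_-$ be the families obtained by replacing that node, if present, by its children.

Given the coins of all earlier gates, $c_g(a)$ has mean $b_g(a)$ for every live $a$. So $\mathrm E[c(U)]=\mathrm E[c(U_-)]=1$.

For distinct live $a,a'$, the conditional mean of $c_g(a)c_g(a')$ is at most $b_g(a)b_g(a')$. It equals $1-1/(NK)$ at a leaf, and at other gates the two choices are independent. So if $U$ and $U'$ do not share a node at $g$, then $\mathrm E[c(U)c(U')]\le\mathrm E[c(U_-)c(U'_-)]$, and induction applies.

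If they share $e=(g,a)$, then
$$\mathrm E[c(U)c(U')]=\mathrm E[c(U_-)c(U'_-)]+\mathrm E\big[(c_g(a)-b_g(a))^2\,c(U-e)\,c(U'-e)\big].$$
The squared factor depends only on coins of gates whose scopes lie in $S_g$. The other two factors depend only on coins of gates whose scopes avoid $S_g$. Scopes are nonempty, so these sets of coins are disjoint. The last term therefore equals $\nu(e)\,\mathrm E[c(U-e)c(U'-e)]$.

By induction, the first term is at most the claimed sum restricted to families that omit $e$. The second is at most the sum restricted to families that contain $e$. □

**Proof of Lemma 3.** Write $A=\{(h_1,a_1),\dots,(h_k,a_k)\}$. Every assignment in the sum has the form $a=(a_1,\dots,a_k,z)$, where $z$ assigns the remaining variables of $S_g$. Distinct assignments have distinct $z$. Applying (1) at $h_1,\dots,h_k$ in turn gives
$$P(a,y)\le\prod_{e\in A}s(e)\sum_{a'_1,\dots,a'_k}P(a'_1,\dots,a'_k,z,y),\tag{6}$$
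where $a'_i$ ranges over assignments with $f_{h_i}(a'_i)\ge f_{h_i}(a_i)$.

Fix $a'=(a'_1,\dots,a'_k,z)$ from this sum. Remove from $D(g,a)$ all proper descendants of the nodes of $A$. We show, from the bottom up, that $f_h(a')\ge f_h(a)$ at every remaining gate $h$, with arguments restricted to $S_h$.

- At $h_i$, this is the condition on $a'_i$.
- Any other leaf of the remaining tree has scope disjoint from all the $S_{h_i}$, so its argument is unchanged.
- At a join gate, the claim follows from monotonicity.
- At a max gate whose child in the derivation is $h'$, we have $f_h(a')\ge f_{h'}(a')\ge f_{h'}(a)=f_h(a)$.

Thus $f_g(a')\ge t$. When (6) is summed over $a$, no assignment $a'$ occurs twice, because $a'$ determines $z$. The sums on the right total at most $P_g(t,y)$. □

**Proof of Corollary 1.** The junction tree algorithm gives exact marginals in time polynomial in the input length and $r$. Root the decomposition and assign each variable to one bag containing it. The *parts* of a bag $Z$ are the single variables assigned to $Z$ and, for each child, the set of variables assigned within its subtree. Empty parts are ignored.

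Compute each term's weighted sum from the bottom up, adding the parts of each bag one at a time. Variables absent from the term, including hidden ones, get weight zero. Each resulting scope is a union of parts of one bag $Z$. A variable outside $Z$ occurs in only one component of the tree with that bag deleted. So once $Z$ is fixed, no factor links the scope to its complement, and $Z$ is a separator. The final max gate has scope $X$, and Theorem 2 applies.

For a polytree, place at each vertex the bag consisting of that vertex and its parents. This is a tree decomposition, and $r$ is the size of the largest conditional probability table. □

**Proof of Proposition 1.** Let $P_0$ be uniform on the $t$ assignments that falsify $F$. Choose uniformly a subcube $Q$ with $n/3$ variables fixed to $0$, $n/3$ fixed to $1$, and $n/3$ free. Write $|v|=\sum_xv_x$ and set
$$P_Q(v)=P_0(v)+(-1)^{|v|}\,\mathbb I(v\in Q)/t.$$
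Exactly one point of $Q$ satisfies $F$, and it has even weight. The signs cancel on every subcube of positive dimension. So $P_Q$ is a distribution, and $P_Q(F)>0=P_0(F)$. At any set, $P_0$ has at most $n+1$ distinct rows and the perturbation has rank one.

A conjunction $C$ has different probabilities under $P_0$ and $P_Q$ only if $C\cap Q$ is a single point. If each coordinate of $Q$ were independently $0$, $1$ or free, this would have probability $(2/3)^n$. Such a subcube is balanced with probability at least $(n+1)^{-2}$. So for our $Q$ the probability is at most $(n+1)^2(2/3)^n$.

Fix the coins of an algorithm making $k$ calls. Its runs on $P_0$ and $P_Q$ differ with probability at most $k(n+1)^2(2/3)^n$. Success probability $3/4$ on both requires this quantity to be at least $1/2$. □

**Proof of Proposition 2.** Take a CNF formula on $t$ variables. Let $P$ consist of $t$ uniform bits together with an exact copy of the relevant bit for each occurrence of a literal. This network is a forest, so both oracles are available. The original bits separate every scope, and so $r=2^t$ also bounds every rank.

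Give each copy a leaf of value $1$ if its literal holds and $0$ otherwise. Add these values within each clause. Join the clauses, together with leaves of constant value $1$ for the original bits, by minima, and take $q=1$. Then $P(F)>0$ exactly when the formula is satisfiable. The two running times in the proposition would decide satisfiability in randomized polynomial time and in randomized time $2^{(1-\gamma)t}$ times a polynomial, respectively. □
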